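# Accelerated Gradient Methods at the Critical Gradient Correction: Lyapunov Analyses and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the momentum algorithms of Fu and Tan (2023) for smooth convex minimization, with gradient coefficients $\gamma_k$ and gradient correction coefficients $\beta_k$. Their acceleration theorem requires $\lim\beta_k>\lim\gamma_k/2$ and a monotonicity condition. We weaken both requirements and give matching lower bounds in the critical case $\lim\beta_k=\lim\gamma_k/2$, for coefficients that vary regularly. With Nesterov's momentum, a monotone deficit $\gamma_k/2-\beta_k\ge0$ preserves the $O(k^{-2})$ rate if and only if it is square summable. A deficit of order $k^{-1/2}$ lowers the damping by an explicit amount, and we determine the resulting worst-case exponent. At zero deficit and Nesterov's momentum, the smallest squared gradient norm has worst-case order exactly $k^{-5/2}$. Finally, monotonicity can be relaxed to bounded variation up to a square-summable perturbation in the original theorem, but it cannot be removed.

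## 1 Introduction

The method of Nesterov (1983) minimizes a smooth convex function with objective gap $O(k^{-2})$. It adds two terms to gradient descent: a momentum term and a gradient correction. The limiting ordinary differential equation (ODE) explains how much momentum is allowed (Su et al., 2016). The amount of gradient correction needed is harder to identify.

Shi et al. (2022) proved acceleration when the correction coefficient is a constant exceeding half the gradient coefficient. Fu and Tan (2023, Theorem 4) extended this to time-dependent coefficients. The ratio $1/2$ occurs in the optimized gradient method (OGM) of Kim and Fessler (2016), whose variants are studied by Kim and Fessler (2018) and Park et al. (2023). Without a correction, predetermined heavy-ball schedules cannot reach the $O(k^{-2})$ last-iterate rate (Ma and Zhang, 2026).

More is known for strongly convex functions and constant coefficients. Goujaud et al. (2025) showed that the heavy-ball method does not accelerate, and Pokutta and Stellato (2026) found the exact asymptotic rate of Nesterov's method. Closest to our work, Pasechnyuk-Vilensky and Takáč (2026) proved that $1/2$ is the threshold for stationary two-step methods, and analyzed a layer of parameters around it as the condition number grows. These results concern linear rates of time-invariant recursions. They do not determine polynomial rates when the damping vanishes and the ratio approaches $1/2$ during the run.

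We address that question. Our contributions are the following.

- We prove an acceleration theorem that contains Theorem 4 of Fu and Tan. It allows the ratio to stay below $1/2$ at every iteration, and it requires no monotonicity (Theorem 1).
- We show that the allowed deficit is sharp. This gives a necessary and sufficient condition for Nesterov's momentum (Theorem 2) and exact exponents for deficits of order $k^{-1/2}$ (Theorem 3).
- We find the exact order of the smallest squared gradient norm as it passes from $k^{-3}$ to $k^{-5/2}$ (Theorem 4).
- We show that the theorem of Fu and Tan fails if its monotonicity condition is deleted, and that our replacement has the best summability exponent (Proposition 1).

Section 4 outlines the arguments, and the Supplement contains the proofs.

**Notation.** Let $\mathcal F^1_L$ be the convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient. We assume that a minimizer $x^*$ exists and write $f^*=f(x^*)$. Put $a_\pm=\max\{\pm a,0\}$. Let $\mathcal V_p$ be the set of sequences $\{\bar\theta_k+\pi_k\}$ with $\sum_k|\bar\theta_{k+1}-\bar\theta_k|<\infty$ and $\sum_k|\pi_k|^p<\infty$. Constants $C$, and those implied by $O$, $\Omega$ and $\asymp$, never depend on $f$, $x_0$ or the dimension.

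## 2 Acceleration for general convex functions

### 2.1 Review of Nesterov's acceleration

Given a stepsize $s$ and $x_0=y_0$, consider

$$
y_{k+1}=x_k-\beta_ks\nabla f(x_k),\qquad
x_{k+1}=x_k-\gamma_ks\nabla f(x_k)+\sigma_{k+1}(y_{k+1}-y_k),
\tag{1}
$$

where $\sigma_{k+1}=(\alpha_k-1)/\alpha_{k+1}$. Nesterov's method has $\beta_k=\gamma_k=1$. The usual momentum sequences are $\alpha_k=(k+r)/r$ with $r\ge2$, and the FISTA sequence $\alpha_{k+1}=(1+\sqrt{1+4\alpha_k^2})/2$ with $\alpha_0=1$ (Beck and Teboulle, 2009).

Write $\ell=Ls$ and define the worst-case errors

$$
F_k=\sup\frac{s\,(f(x_k)-f^*)}{\|x_0-x^*\|^2},\qquad
G_k=\sup\frac{s^2\min_{0\le i\le k}\|\nabla f(x_i)\|^2}{\|x_0-x^*\|^2}.
$$

The suprema run over all dimensions, all $f\in\mathcal F_L^1$ and all $x_0\ne x^*$. They depend on $(L,s)$ only through $\ell$ and are non-decreasing in $\ell$. Acceleration means $F_k=O(k^{-2})$. Also put

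$$
\theta_k=\beta_k+(\gamma_k-\beta_k)\frac{\alpha_{k+1}}{\alpha_k},\qquad
\varepsilon_k=\frac{\theta_k-\beta_k-\beta_{k-1}}2 .
$$

**Assumption 1.** We have $\beta_k\to\beta$, $\gamma_k\to\gamma>0$, $\alpha_k>0$, $\alpha_k=\Omega(k)$ and $\alpha_{k+1}/\alpha_k\to1$. For some $r\ge2$ and all large $k$,

$$
\alpha_{k+1}(\alpha_{k+1}-1)\le\alpha_k(\alpha_k-1+2/r).
\tag{2}
$$

For $r=2$, (2) is the classical recursive condition, and larger $r$ records additional damping. The sequence $(k+r)/r$ satisfies (2). Under Assumption 1, $\theta_k\to\gamma$ and $\varepsilon_k\to\gamma/2-\beta$.

Theorem 4 of Fu and Tan (2023) assumes Assumption 1 with $r=2$, that $\beta>\gamma/2$, and that $\{\theta_k\}$ is monotone. It concludes that $F_k=O(k^{-2})$ and $G_k=O(k^{-3})$ for $\ell\le C_0$. Their proof gives $C_0=\min\{(2\beta-\gamma)/(2\beta^2),\,1/(4\gamma)\}$, which vanishes as $\beta\downarrow\gamma/2$.

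### 2.2 Main results

For $c\ge0$ and $0<\ell<2/\gamma$, define the *effective damping*

$$
A=r+1-\frac{c^2\,\ell}{\gamma(2-\gamma\ell)} .
\tag{3}
$$

**Theorem 1.** *Suppose that Assumption 1 holds and $0<\ell<4/(2\beta+\gamma)$.*

*(i) If $\beta>\gamma/2$ and $\{\theta_k\}\in\mathcal V_2$, then $F_k=O(k^{-2})$ and $G_k=O(k^{-3})$.*

*(ii) Let $\beta=\gamma/2$ and $\{\theta_k\}\in\mathcal V_{4/3}$. Suppose that*

$$
\sum_{k\ge1}\big(\varepsilon_k-c/\sqrt k\big)_+^2<\infty,
\tag{4}
$$

*where either $c=0$, or $c>0$ and $A>3$. Then*

$$
F_k=O(k^{-2}),\qquad
G_k=O\left(\frac1{k^{5/2}+\sum_{i=1}^k i^2(\varepsilon_i)_-}\right).
$$

A convergent monotone sequence has bounded variation, so part (i) contains the theorem of Fu and Tan. The range of $\ell$ is the familiar stability range of the limiting recursion on quadratics. Our main interest is part (ii), whose sharpness we establish under a regularity condition.

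**Assumption 2.** Assumption 1 holds with $\beta=\gamma/2$, and for some $\nu>0$,

$$
|\beta_{k+1}-\beta_k|+|\gamma_{k+1}-\gamma_k|=O(k^{-1-\nu}),\qquad
\alpha_{k+1}-\alpha_k=1/r+O(k^{-\nu}).
$$

Both usual momentum sequences qualify, the FISTA sequence with $r=2$. Call $\delta_k=\gamma_k/2-\beta_k$ the *deficit*. Assumption 2 gives $\theta_k=\gamma_k+O(1/k)$, so that $\{\theta_k\}\in\mathcal V_{4/3}$ and $\varepsilon_k=\delta_k+O(1/k)$.

**Theorem 2.** *Suppose that Assumption 2 holds with $r=2$, that $\{\delta_k\}$ is monotone, and that $0<\ell<2/\gamma$. Then*

$$
F_k=O(k^{-2})\quad\text{if and only if}\quad\sum_k(\delta_k)_+^2<\infty .
$$

For example, a deficit $k^{-1/2}(\log k)^{-b}$ preserves acceleration exactly when $b>1/2$. For $b\le1/2$, no reduction of the stepsize restores it. With more damping, the stepsize does matter.

**Theorem 3.** *Suppose that Assumption 2 holds and $0<\ell<2/\gamma$. If $\sqrt k\,\delta_k\to c\in[0,\infty)$, then*

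$$
F_k=k^{-\min\{2,\;2A/3,\;2A\}+o(1)} .
$$

*If $\sqrt k\,\delta_k\to\infty$, then $F_k$ grows faster than every power of $k$.*

For $0<c<\infty$, Theorems 1 and 3 therefore identify the critical stepsize

$$
\ell^*=\frac{2\gamma(r-2)}{c^2+\gamma^2(r-2)} .
$$

Acceleration holds for $Ls<\ell^*$ and fails for $Ls>\ell^*$.

The next result shows that the gradient bound in Theorem 1(ii) is attained.

**Theorem 4.** *Suppose that Assumption 2 holds with $r=2$, and $0<\ell<2/\gamma$.*

*(i) If $\beta_k-\gamma_k/2\asymp k^{-p}$ with $0<p\le1/2$, then $G_k\asymp k^{-3+p}$.*

*(ii) If $\delta_k=O(k^{-1/2})$ and $\sum_k(\delta_k)_+^2<\infty$, then $G_k\asymp k^{-5/2}$.*

Part (ii) covers $\beta_k\equiv\gamma_k/2$. It also covers OGM without its last-step modification, which has the FISTA sequence, $\beta_k=1$ and $\gamma_k=1+\alpha_k/\alpha_{k+1}$. Kim and Fessler (2018, Theorem 3) showed that the corresponding worst case for OGM has order $k^{-2}$ at $s=1/L$. By Theorem 4, the order is $k^{-5/2}$ at every fixed $s<1/L$.

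Fu and Tan suggested that their monotonicity condition might be relaxed. Theorem 1(i) does so, and its exponent $2$ cannot be increased.

**Proposition 1.** *Let $\alpha_k=(k+r)/r$ with $r\ge2$, and let $\beta_k\equiv\beta>\gamma/2>0$. For each $p>2$ there is a sequence $\{\gamma_k\}$ with $\sum_k|\gamma_k-\gamma|^p<\infty$, and hence $\{\theta_k\}\in\mathcal V_p$, such that $\limsup_kF_k=\infty$ for every $\ell>0$.*

## 3 ODE connection and comparison

Under Assumption 2, the formal limit of (1) is

$$
\ddot X_t+\frac{r+1}t\dot X_t+\gamma\nabla f(X_t)=0,
$$

whatever the deficit. Its objective gap is $O(t^{-2})$ (Su et al., 2016). If the damping is changed to $A/t$ with $0<A\le3$, the bound becomes $O(t^{-2A/3})$ (Attouch et al., 2019). Theorem 3 thus says that, in the worst case, the deficit subtracts $\delta_k^2\ell/(\gamma(2-\gamma\ell))$ from the per-step damping $(r+1)/k$. This loss is quadratic in the deficit, which accounts for the criterion in Theorem 2.

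High-resolution ODEs do not capture the critical behavior either. For constant coefficients, they give the inverse cubic gradient rate for every $\beta>0$ (Fu and Tan, 2023, Proposition 3). Fu and Tan left open whether the algorithm matches the ODE when $\beta\le\gamma/2$. Theorem 4(ii) shows that it already fails to do so at $\beta=\gamma/2$.

## 4 Outlines of Lyapunov analyses and lower bounds

After replacing $f$ by $sf$ and translating, assume $s=1$, $L=\ell$, $x^*=0$ and $f^*=0$. Put

$$
g_k=\nabla f(x_k),\qquad p_k=x_k-\frac{g_k}\ell,\qquad
\phi_k=f(x_k)-\frac{\|g_k\|^2}{2\ell},\qquad \Lambda=\frac1\ell-\frac\gamma2 .
$$

Then $A=r+1-c^2/(2\gamma\Lambda)$. Add an index $*$ with $p_*=g_*=0$ and $\phi_*=0$.

We use the interpolation theorem of Taylor et al. (2017). It states that finitely many triples of points, gradients and values come from a function in $\mathcal F^1_\ell$ if and only if

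$$
I_{kj}:=\phi_k-\phi_j-\langle g_j,p_k-p_j\rangle\ge0\qquad\text{for all }k,j.
\tag{5}
$$

This is a rewriting of $f(x_k)\ge f(x_j)+\langle g_j,x_k-x_j\rangle+\|g_k-g_j\|^2/(2\ell)$.

### 4.1 Upper bounds

The potential $\phi_k$ is standard in analyses of OGM (Park et al., 2023). Using excess damping to control the velocity goes back to Chambolle and Dossal (2015). Our additional step is to let the Lyapunov function increase, and to bound its total increase through a discrete Gagliardo–Nirenberg inequality (cf. Nirenberg, 1959).

**Step 1. Bounding the differences of an energy.** Let $z_k=\alpha_kx_k+(1-\alpha_k)y_k$, $w_k=z_k-x_k$ and $h_k=\alpha_kg_k$. Write $\theta_k=\bar\theta_k+\pi_k$ as in the definition of $\mathcal V_p$, so that $\bar\theta_k\to\gamma$. For a fixed $\eta\in[0,1)$, define

$$
Q_k=(1-\eta)\|z_k\|^2+\eta\|w_k\|^2,\qquad
\Phi_k=\alpha_{k-1}(\alpha_{k-1}-\eta)\phi_{k-1},\qquad
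U_k=\Phi_k+\frac{Q_k}{2\bar\theta_k},
$$

$$
b_k=\frac{\alpha_k-1}{\alpha_{k-1}}\Big(\frac1\ell-\beta_{k-1}\Big),\qquad
\rho_k=\frac{\alpha_k(\alpha_k-1)}{\alpha_{k-1}(\alpha_{k-1}-\eta)}-1 .
$$

**Lemma 1.** *Under Assumption 1, for all large $k$,*

$$
U_{k+1}-U_k\le\rho_k\Phi_k-\frac{\eta\|w_{k+1}\|^2}{\bar\theta_k\alpha_{k+1}}
-\Big(\frac1\ell-\frac{\theta_k}2\Big)\|h_k\|^2+b_k\langle h_k,h_{k-1}\rangle+e_k,
$$

*where $e_k=C|\bar\theta_{k+1}-\bar\theta_k|\,U_{k+1}+C(|\pi_k|+1/k)\,\|h_k\|\,(\|h_k\|+\sqrt{U_k})$.*

**Step 2. Constructing a Lyapunov function.** If $\beta=\gamma/2$ and $\ell<2/\gamma$, then $b_k\to\Lambda>0$. Set $V_k=U_k+b_k\|h_{k-1}\|^2/2$. For $m\le n$, put

$$
M=\max_{m\le k\le n+1}V_k,\qquad
X^2=\sum_{k=m}^n\|h_k-h_{k-1}\|^2,\qquad
Y^2=\sum_{k=m}^n\frac{\|w_k\|^2}k .
$$

**Step 3. Bounding the accumulated increase.**

**Lemma 2.** *Suppose that Assumption 1 and (4) hold, with $\beta=\gamma/2$, $\ell<2/\gamma$ and $\{\theta_k\}\in\mathcal V_{4/3}$. If $c>0$, suppose also that $\eta>0$. Then for large $m$,*

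$$
\sum_{k=m}^n\|h_k\|^4\le C(M+X^2)^2
\tag{6}
$$

*and*

$$
\begin{aligned}
&V_{n+1}+\sum_{k=m}^n(\varepsilon_k)_-\|h_k\|^2+\frac\Lambda2X^2-\frac c\gamma XY+\frac{r\eta}\gamma Y^2\\
&\qquad\le V_m+\sum_{k=m}^n\rho_k\Phi_k+o(1)\,(M+X^2+\eta Y^2).
\end{aligned}
\tag{7}
$$

*Here $o(1)\to0$ as $m\to\infty$, uniformly in $n$, $f$ and $x_0$.*

**Step 4. Completing the analysis.** For $\eta=1-2/r$ we have $\rho_k\le0$, and the quadratic form in $(X,Y)$ is positive definite exactly when $A>3$. This leads to Theorem 1(ii). Larger values of $\eta$ lead to the upper bound in Theorem 3.

### 4.2 Lower bounds

Theorems 2–4 use one construction. It produces an oscillating trajectory with prescribed energy $E(k)$ and frequency $\omega(k)$.

**Lemma 3.** *Suppose that Assumption 2 holds with $\nu<1/4$, and $0<\ell<2/\gamma$. Fix $B\ge1$, $\iota\in(0,1)$ and $\vartheta\in(0,1]$. Let $\omega$ and $E$ be positive smooth functions on $[1,\infty)$ with $E(1)=1$ and*

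$$
t^{-1/2+\nu}\le\omega(t)\le Bt^{-1/4},\qquad
|(\log\omega)^{(j)}(t)|+|(\log E)^{(j)}(t)|\le Bt^{-j}\quad(1\le j\le4).
\tag{8}
$$

*Suppose that at every integer $k\ge B$,*

$$
\Big(\frac12+\vartheta\Big)\frac{E'}E+\frac{r+1}k+\frac{(1+\iota)\Lambda}{2\gamma}\,\omega^4-\frac{\delta_k-\iota|\delta_k|}\gamma\,\omega^2\le-k^{-1-\nu/2}.
\tag{9}
$$

*Then for $k\ge K$,*

$$
F_k\ge C^{-1}E(k),\qquad G_k\ge C^{-1}\min_{1\le i\le k}E(i)\,\omega(i)^2 .
$$

*The constants $C$ and $K$ depend only on the algorithm and on $(\ell,\nu,B,\iota,\vartheta)$.*

Rotating worst cases appear in Goujaud et al. (2025). Mixtures of spirals appear in Pokutta and Stellato (2026) and in Pasechnyuk-Vilensky and Takáč (2026). The latter authors also use nearly conical objectives, a latent sequence, and one extra coordinate to start from rest. Those trajectories are exactly self-similar. We instead translate a compactly supported function, so that distant iterates are orthogonal and the amplitude and frequency are free to drift.

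## 5 Conclusion

At the critical gradient correction, the square of the deficit determines the worst-case behavior of (1), and the inverse cubic gradient rate is lost even when the objective gap remains accelerated.

Several cases are not settled here. For $A=3$ and $c>0$, we obtain only $F_k=k^{-2+o(1)}$. The lower bounds in Theorems 2–4 use Assumption 2 and a dimension that grows with $k$. We have not proved that the exponent $4/3$ in Theorem 1(ii) is optimal, or that Theorem 4 extends to $r>2$.

## References

Attouch, H., Chbani, Z., and Riahi, H. (2019). Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. *ESAIM: Control, Optimisation and Calculus of Variations*, 25, 2.

Beck, A., and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2, 183–202.

Chambolle, A., and Dossal, C. (2015). On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *Journal of Optimization Theory and Applications*, 166, 968–982.

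Fu, P., and Tan, Z. (2023). Understanding accelerated gradient methods: Lyapunov analyses and Hamiltonian assisted interpretations. arXiv:2304.10063.

Goujaud, B., Taylor, A., and Dieuleveut, A. (2025). Provable non-accelerations of the heavy-ball method. *Mathematical Programming*. arXiv:2307.11291.

Kim, D., and Fessler, J. A. (2016). Optimized first-order methods for smooth convex minimization. *Mathematical Programming*, 159, 81–107.

Kim, D., and Fessler, J. A. (2018). Generalizing the optimized gradient method for smooth convex minimization. arXiv:1607.06764.

Ma, J., and Zhang, J. (2026). A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.

Nesterov, Y. (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27, 372–376.

Nesterov, Y. (2018). *Lectures on Convex Optimization*. Springer.

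Nirenberg, L. (1959). On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa*, 13, 115–162.

Park, C., Park, J., and Ryu, E. K. (2023). Factor-$\sqrt2$ acceleration of accelerated gradient methods. *Applied Mathematics and Optimization*, 88.

Pasechnyuk-Vilensky, D., and Takáč, M. (2026). Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584.

Pokutta, S., and Stellato, B. (2026). The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125.

Shi, B., Du, S. S., Jordan, M. I., and Su, W. J. (2022). Understanding the acceleration phenomenon via high-resolution differential equations. *Mathematical Programming*, 195, 79–148.

Su, W., Boyd, S., and Candès, E. J. (2016). A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *Journal of Machine Learning Research*, 17(153), 1–43.

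Taylor, A. B., Hendrickx, J. M., and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 307–345.

---

# Supplementary Material

## I Technical details in Section 4.1

Condition (2) gives $(\alpha_{k+1}-\frac12)^2\le(\alpha_k-\frac12+\frac1r)^2+\frac14$, so $\alpha_{k+1}\le\alpha_k+1/r+o(1)$. Hence, for large $k$,

$$
0<\alpha_k-1\le\alpha_{k-1},\qquad \alpha_k\le(1+o(1))\,k/r .
\tag{S1}
$$

Also $\phi_k=I_{k*}\ge0$, so every term of $U_k$ and $V_k$ is nonnegative for large $k$.

### I.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $\theta_k'=\theta_k-\beta_k/\alpha_k$. Direct substitution in (1) gives

$$
z_{k+1}=z_k-\theta_kh_k,\qquad
\frac{\alpha_{k+1}}{\alpha_{k+1}-1}\,w_{k+1}=z_{k+1}-y_{k+1}=w_k-\theta_k'h_k .
\tag{S2}
$$

The first identity is the three-variable form of Fu and Tan. Take squared norms and use $(1-1/\alpha)^{-2}\ge1+2/\alpha$ for $\alpha>1$. Both $\theta_k$ and $\theta_k'$ equal $\bar\theta_k+O(|\pi_k|+1/k)$, and therefore

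$$
\frac{Q_{k+1}}{2\bar\theta_{k+1}}-\frac{Q_k}{2\bar\theta_k}
\le-\frac{\eta\|w_{k+1}\|^2}{\bar\theta_k\alpha_{k+1}}-\langle h_k,w_k+(1-\eta)x_k\rangle+\frac{\theta_k}2\|h_k\|^2+e_k .
$$

Next, $x_k=p_k+g_k/\ell$ and

$$
w_k=(\alpha_k-1)\big(p_k-p_{k-1}+g_k/\ell-(1/\ell-\beta_{k-1})g_{k-1}\big).
$$

By (5), $\langle g_k,p_k\rangle\ge\phi_k$ and $\langle g_k,p_k-p_{k-1}\rangle\ge\phi_k-\phi_{k-1}$. Consequently,

$$
\langle h_k,w_k+(1-\eta)x_k\rangle\ge\Phi_{k+1}-(1+\rho_k)\Phi_k+\frac{1-\eta/\alpha_k}\ell\|h_k\|^2-b_k\langle h_k,h_{k-1}\rangle .
$$

Combine the two inequalities and absorb $\eta\|h_k\|^2/(\ell\alpha_k)$ into $e_k$. $\square$

**Proof of Lemma 2.** Sums run over $m\le k\le n$. For $m\le k\le n+1$ we have $\|z_k\|^2+\|h_{k-1}\|^2\le CM$, and also $\|w_k\|^2\le CM$ if $\eta>0$.

Let $H=\sum\|h_k\|^4$. By (S2) and summation by parts,

$$
\sum\theta_k\|h_k\|^4=\sum\big\langle z_k-z_{k+1},\|h_k\|^2h_k\big\rangle
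\le\sum\big\langle z_k,\|h_k\|^2h_k-\|h_{k-1}\|^2h_{k-1}\big\rangle+CM^2 .
$$

We have $\big\|\|u\|^2u-\|v\|^2v\big\|\le3(\|u\|^2+\|v\|^2)\|u-v\|$. The Cauchy–Schwarz inequality then yields $H\le C\sqrt M\,X\sqrt{H+M^2}+CM^2$. Hence $H\le C(MX^2+M^2)$, which proves (6).

By (S1), $b_k\le1/\ell-\beta_{k-1}$, so $(b_k+b_{k+1})/2-1/\ell+\theta_k/2\le\varepsilon_k$. Expanding $\langle h_k,h_{k-1}\rangle$ in Lemma 1 gives

$$
V_{k+1}-V_k\le\rho_k\Phi_k-\frac{\eta\|w_{k+1}\|^2}{\bar\theta_k\alpha_{k+1}}-\frac{b_k}2\|h_k-h_{k-1}\|^2+\varepsilon_k\|h_k\|^2+e_k .
\tag{S3}
$$

We sum (S3) and use $\varepsilon_k\le c/\sqrt k+(\varepsilon_k-c/\sqrt k)_+-(\varepsilon_k)_-$.

Tails of convergent series tend to zero. So Hölder's inequality and (6) give

$$
\sum e_k+\sum(\varepsilon_k-c/\sqrt k)_+\|h_k\|^2\le o(1)\big(M+\sqrt M\,H^{1/4}+\sqrt H\big)\le o(1)(M+X^2).
$$

By (S1),

$$
\sum\frac{\eta\|w_{k+1}\|^2}{\bar\theta_k\alpha_{k+1}}\ge\frac{r\eta}\gamma Y^2-o(1)(M+\eta Y^2).
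$$

It remains to treat the term $c/\sqrt k$, for which we may assume $\eta>0$. Let $T_k=\langle w_k,h_{k-1}\rangle=O(M)$. The second identity in (S2) gives

$$
\theta_k'\|h_k\|^2=\langle w_k,h_k-h_{k-1}\rangle+T_k-T_{k+1}+O(M/k).
$$

Multiply by $k^{-1/2}$ and sum. The first term contributes at most $XY$. After summation by parts, the others contribute $O(m^{-1/2}M)$. Thus

$$
\sum k^{-1/2}\|h_k\|^2\le(1/\gamma+o(1))XY+o(1)M .
$$

These estimates and $b_k\to\Lambda$ prove (7). $\square$

### I.2 Proof of Theorem 1

For fixed $m$, induction using $\|g_k\|\le\ell\|x_k\|$ bounds the first $m$ iterates by $C\|x_0\|$. Hence $U_m+\|h_{m-1}\|^2\le C\|x_0\|^2$. Also,

$$
f(x_k)=\phi_k+\frac{\|h_k\|^2}{2\ell\alpha_k^2}\le\frac{C(U_{k+1}+\|h_k\|^2)}{k^2}.
\tag{S4}
$$

*Part (ii).* Take $\eta=0$ if $c=0$, and $\eta=1-2/r$ otherwise. In both cases $\rho_k\le0$ by (2). In the second case, $A>3$ means $c^2<2\gamma\Lambda(r-2)$, so $\eta>0$ and the quadratic form in (7) is positive definite.

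Fix a sufficiently large $m$. Then for all $n\ge m$,

$$
V_{n+1}+\sum_{k=m}^n(\varepsilon_k)_-\|h_k\|^2+C^{-1}X^2\le V_m+M/2 .
$$

Since $M$ is non-decreasing in $n$, taking the maximum over $n$ up to any given index gives $M\le2V_m$. Now (S4) gives $F_k=O(k^{-2})$. The last display and (6) also give

$$
\sum_{k\ge m}k^2(\varepsilon_k)_-\|g_k\|^2\le C\|x_0\|^2,\qquad
\sum_{k\ge m}k^4\|g_k\|^4\le C\|x_0\|^4 .
$$

These imply the bound on $G_k$.

*Part (i).* Take $\eta=0$ and now define $V_k=U_k+\Lambda\|h_{k-1}\|^2/2$. The hypotheses give $\Lambda>|1/\ell-\beta|=\lim|b_k|$. Lemma 1 and $2|\langle u,v\rangle|\le\|u\|^2+\|v\|^2$ yield

$$
V_{k+1}-V_k\le-C^{-1}\|h_k\|^2+e_k
$$

for large $k$. By the Cauchy–Schwarz inequality, $\sum_{k=m}^ne_k\le o(1)(M+\sum_{k=m}^n\|h_k\|^2)$. As in part (ii), we obtain $M\le2V_m$ and $\sum_{k\ge m}k^2\|g_k\|^2\le C\|x_0\|^2$. Both rates follow. $\square$

### I.3 Upper bound in Theorem 3

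Condition (4) holds for every $c$ above the limit of $\sqrt k\,\delta_k$. By continuity of $A$, it suffices to prove the bound for such $c$.

Fix $t\in(0,2)$ and let $\eta=1-t/r\in(0,1)$. Assumption 2 gives $\rho_k=(2-t+o(1))/k$. Restrict to $m\le n<2m$, so that $Y^2\le CM$. Put

$$
Z=X-\frac{cY}{\gamma\Lambda},\qquad \chi=\max\{2-t,\;2(1-A+t)\}>0 .
$$

Then $X^2\le2Z^2+CM$. Completing the square in (7) gives

$$
V_{n+1}+\frac\Lambda2Z^2\le V_m+\chi\Big(\sum_{k=m}^n\frac{\Phi_k}k+\frac{Y^2}{2\gamma}\Big)+o(1)(M+Z^2).
\tag{S5}
$$

Since $z_k=w_k+x_k$, we have $\|x_k\|^2\le CV_k$ and $\|w_k\|^2\le Q_k-2(1-\eta)\langle w_k,x_k\rangle$. By (S2), $x_{k+1}-x_k=w_k/\alpha_{k+1}+O(\|h_k\|/k)$. Therefore

$$
\|x_{k+1}\|^2-\|x_k\|^2=\frac{2r}k\langle w_k,x_k\rangle+O\big(\sqrt M\,\|h_k\|/k\big)+o(M/k).
$$

Summing, and applying Hölder's inequality with (6), gives

$$
Y^2\le\sum_{k=m}^n\frac{Q_k}k-\frac{1-\eta}r\big(\|x_{n+1}\|^2-\|x_m\|^2\big)+o(1)(M+Z^2).
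$$

Let $W_k=V_k+\frac{\chi(1-\eta)}{2\gamma r}\|x_k\|^2$ and $W^*=\max_{m\le k\le2m}W_k$. Substitute the last display in (S5) and absorb the terms $o(1)Z^2$. This gives

$$
W_{n+1}\le W_m+\chi\sum_{k=m}^n\frac{W_k}k+o(1)W^*\qquad(m\le n<2m).
$$

The discrete Gronwall inequality gives $W^*\le(2^\chi+o(1))(W_m+o(1)W^*)$, and so $W^*\le(2^\chi+o(1))W_m$. Iterating over dyadic intervals and using (S4), we get

$$
F_k\le k^{\chi-2+o(1)}=k^{-\min\{t,\,2A-2t\}+o(1)} .
$$

Finally, $\sup_{0<t<2}\min\{t,2A-2t\}=\min\{2,2A/3,2A\}$. $\square$

## II Technical details in Section 4.2

With $u_k=x_k-y_k$ and $\hat\gamma_k=\gamma_k-(1-\sigma_{k+1})\beta_k$, algorithm (1) is equivalent to

$$
u_{k+1}=\sigma_{k+1}u_k-\hat\gamma_kg_k,\qquad x_{k+1}=x_k+u_{k+1}-\beta_kg_k,\qquad u_0=0 .
\tag{S6}
$$

### II.1 Proof of Lemma 3

We construct data that satisfy (S6) exactly, and then verify (5). All estimates are uniform over pairs $(\omega,E)$ satisfying the hypotheses. Functions written without an argument are evaluated at $k$.

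**Step 1. A curve in $L^2(\mathbb R)$.** Choose $\psi\in C_c^\infty(\mathbb R)$ with $\|\psi'\|=1$ and with $\|\psi''\|^2$ and $\|\psi'''\|^2$ within $\iota/2$ of $1$. A cosine multiplied by a sufficiently wide smooth cutoff has these properties after normalization. Define

$$
\Psi(\tau)=\psi(\cdot+\tau),\qquad \tau(t)=\int_1^t\omega,\qquad a=\frac{\sqrt E}\omega,\qquad \xi(t)=a(t)\Psi(\tau(t)).
$$

By (8), $\xi^{(j)}=a\omega^j\big(\Psi^{(j)}(\tau)+O(1/(k\omega))\big)$ for $0\le j\le4$, and $1/(k\omega)\le\omega$. Hence a $j$th difference of $\xi$ at consecutive integers within bounded distance of $k$ equals

$$
a\omega^j\big(\Psi^{(j)}(\tau(k))+O(\omega)\big).
\tag{S7}
$$

**Step 2. An exact trajectory.** Assumption 2 gives $1-\sigma_{k+1}=(r+1)/k+O(k^{-1-\nu})$. For large $k$, put

$$
\mu_k=\frac{\beta_k}{\hat\gamma_k},\qquad
\lambda_k=1+\mu_{k-1}-\mu_k\sigma_{k+1}=1+\frac{r+1}{2k}+O(k^{-1-\nu}).
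$$

Fix a large $K_0$ that depends only on the algorithm. Let $\xi_k=\xi(k)$ for $k>K_0$ and $\xi_k=0$ otherwise, and put $d_k=\xi_k-\xi_{k-1}$. Set $x_k=u_k=g_k=0$ for $k<K_0$. For $k\ge K_0$, set

$$
u_k=\frac{d_k}{\lambda_k},\qquad x_k=\xi_k+\mu_k\sigma_{k+1}u_k,\qquad g_k=\frac{\sigma_{k+1}u_k-u_{k+1}}{\hat\gamma_k}.
$$

These data satisfy (S6), because $x_{K_0}=u_{K_0}=0$ and, for $k\ge K_0$,

$$
x_{k+1}-x_k=(1+\mu_k)u_{k+1}-\mu_k\sigma_{k+1}u_k=u_{k+1}-\beta_kg_k .
$$

Moreover, $g_k=-\kappa_k(d_{k+1}-d_k+\varrho_kd_k)$, where

$$
\kappa_k=\frac1{\hat\gamma_k\lambda_{k+1}}=\frac1\gamma+O(k^{-\nu}),\qquad
\varrho_k=1-\frac{\sigma_{k+1}\lambda_{k+1}}{\lambda_k}=\frac{r+1}k+O(k^{-1-\nu}),
$$

and $\kappa_{k+1}-\kappa_k=O(k^{-1-\nu})$. Introduce the centered differences

$$
D^0_k=\frac{\xi_k+\xi_{k+1}}2,\quad D^1_k=d_{k+1},\quad D^2_k=\frac{d_{k+2}-d_k}2,\quad D^3_k=d_{k+2}-2d_{k+1}+d_k .
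$$

We have $d_{k+1}-d_k=D_k^2-D_k^3/2$ and $d_{k+2}-d_{k+1}=D_k^2+D_k^3/2$. With $p_k=x_k-g_k/\ell$, substitution gives

$$
p_k=D^0_k-\tilde\delta_kD^1_k+\tilde\Lambda_k\big(D^2_k-\tfrac12D^3_k\big),
\tag{S8}
$$

$$
g_k-g_{k+1}=\kappa_k'\Big[D^3_k+\Big(\frac{r+1}k+O(k^{-1-\nu})\Big)D^2_k+O(k^{-1-\nu})D^1_k\Big].
\tag{S9}
$$

All coefficients are scalars, with

$$
\tilde\delta_k=\frac{\delta_k}{\gamma_k}+O(1/k),\qquad
\tilde\Lambda_k=\frac{\kappa_k}\ell-\frac12+\tilde\delta_k\to\frac\Lambda\gamma,\qquad
\kappa_k'=\frac1\gamma+O(k^{-\nu}).
$$

In particular, (S7) gives

$$
p_k=a\big(\Psi(\tau)+O(\omega)\big),\qquad g_k=-\frac{a\omega^2}\gamma\big(\Psi''(\tau)+o(1)\big).
\tag{S10}
$$

Set $\phi_k^\circ=(1-\vartheta)E(k)/\gamma$ for $k\ge K_0$, and $\phi_k^\circ=0$ for $k<K_0$ and $k=*$. Assign the values $\phi_k=\langle g_k,p_k\rangle-\phi_k^\circ$. Then $\phi_k=(\vartheta+o(1))E/\gamma$, and

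$$
I_{kj}=\langle g_k-g_j,p_k\rangle+\phi_j^\circ-\phi_k^\circ=\phi_k+\phi^\circ_j-\langle g_j,p_k\rangle .
\tag{S11}
$$

**Step 3. Consecutive iterates.** The function $R(v)=\langle\Psi(v),\Psi(0)\rangle$ is smooth and even, with $R(v)=R(0)-v^2/2+O(v^4)$ and $R'(v)=-v+O(|v|^3)$. For $i=0,1,2$, let

$$
\Gamma_i(t)=\langle\xi(t+\tfrac i2),\xi(t-\tfrac i2)\rangle
=a(t+\tfrac i2)\,a(t-\tfrac i2)\,R\big(\tau(t+\tfrac i2)-\tau(t-\tfrac i2)\big).
$$

Differentiating and using (8), we get for $|t-k|\le2$

$$
\Gamma_i'(t)=R(0)(a^2)'-\frac{i^2}2E'+O\big(a^2k^{-2}+a^2\omega^4k^{-1}\big).
$$

By (8), the remainder is $O(Ek^{-1-\nu})$. Expanding the inner products gives

$$
2\langle D_k^3,D_k^0\rangle=\Gamma_2(k+1)-\Gamma_2(k)+\Gamma_1(k+\tfrac32)-\Gamma_1(k-\tfrac12)-3\Gamma_0(k+1)+3\Gamma_0(k).
$$

Also, $2\langle D_k^3,D_k^2\rangle$ is the increment from $k$ to $k+1$ of

$$
\|d_{k+1}-d_k\|^2=\Gamma_0(k+1)+4\Gamma_0(k)+\Gamma_0(k-1)-4\Gamma_1(k+\tfrac12)-4\Gamma_1(k-\tfrac12)+2\Gamma_2(k).
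$$

The terms $R(0)(a^2)'$ cancel in both expressions, and we obtain

$$
\langle D_k^3,D_k^0\rangle=-\tfrac32E'+O(Ek^{-1-\nu}),\qquad \langle D_k^3,D_k^2\rangle=O(Ek^{-1-\nu}).
$$

By (S7) and integration by parts,

$$
\langle D_k^3,D_k^1\rangle=-E\omega^2(\|\psi''\|^2+o(1)),\qquad \|D_k^3\|^2=E\omega^4(\|\psi'''\|^2+o(1)),
$$

and $\langle D_k^2,p_k\rangle=-E(1+O(\omega))$. Finally, $\langle D_k^1,D_k^0\rangle=\frac12R(0)(a(k+1)^2-a(k)^2)=O(E)$, so $\langle D_k^1,p_k\rangle=O(E)$.

Insert these estimates in (S8), (S9) and (S11). This gives

$$
\begin{aligned}
\frac{I_{k,k+1}}{\kappa_k'E}={}&-\Big(\frac12+\vartheta\Big)\frac{E'}E-\frac{r+1}k+\frac{\delta_k\omega^2}\gamma\big(\|\psi''\|^2+o(1)\big)\\
&-\frac{\Lambda\omega^4}{2\gamma}\big(\|\psi'''\|^2+o(1)\big)+O(k^{-1-\nu}).
\end{aligned}
$$

By (9) and the choice of $\psi$, we have $I_{k,k+1}\ge0$ for large $k$. Since $1/k=o(\omega^2)$ and $\delta_k\to0$, the same estimates give $\langle D_k^3,p_k\rangle=o(E\omega^2)$.

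**Step 4. All other pairs.** We show that there is $K_1>K_0$ such that $I_{kj}\ge0$ for all $k\ge K_1$ and all $j$.

Choose $\tau_0\in(0,1)$ such that $\langle\Psi''(v),\Psi''(0)\rangle\ge1/4$ for $|v|\le\tau_0$. Choose $\tau_1$ such that $\tau_1-1$ exceeds the diameter of the support of $\psi$. If $|\tau(j)-\tau(k)|\le\tau_1$, then $|j-k|=O(1/\omega)=o(k)$. For such $j$, the values of $a$, $\omega$ and $E$ at $j$ and at $k$ agree up to factors $1+o(1)$.

*Case 1: $|\tau(j)-\tau(k)|\le\tau_0$.* In this range, (S7) gives

$$
\langle D_j^3-D_{j-1}^3,p_k\rangle\ge E\omega^2/5,\qquad
\langle D_j^2,p_k\rangle=O(E),\qquad
\langle D_j^1-D^1_{j-1},p_k\rangle=O(E).
$$

Sum the increments starting from $j=k$ and use Step 3. For $j\ne k$, this gives

$$
\frac{\langle D_j^3,p_k\rangle}{j-k}\ge\frac{E\omega^2}6,\qquad \langle D_j^1,p_k\rangle=O(E|j-k|).
$$

By (S9) and (S11),

$$
I_{k,j+1}-I_{kj}=\kappa_j'\langle D_j^3,p_k\rangle+O(E|j-k|/k).
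$$

For large $k$, this has the sign of $j-k$. Since $I_{kk}=0$ and $I_{k,k+1}\ge0$, we conclude that $I_{kj}\ge0$ throughout the range.

*Case 2: $\tau_0\le|\tau(j)-\tau(k)|\le\tau_1$.* By (S10) and (S11),

$$
I_{kj}=\frac E\gamma\Big(\tfrac12\|\Psi'(\tau(j))-\Psi'(\tau(k))\|^2+o(1)\Big).
$$

A nonzero compactly supported function differs from each of its nontrivial translates. By compactness, the squared norm is bounded away from zero in this range. Hence $I_{kj}>0$ for large $k$.

*Case 3: all remaining $j$, including $*$.* For large $k$, either $g_j=0$ or the functions $g_j$ and $p_k$ have disjoint supports. Hence $I_{kj}=\phi_k+\phi_j^\circ\ge0$.

**Step 5. The initial iterates.** If $k<K_0$ or $k=*$, then $I_{kj}=\phi_j^\circ\ge0$. If $K_0\le k<K_1$, then $I_{kj}\ge-C$ for all $j$, because $\langle g_j,p_k\rangle=0$ beyond a fixed index $j$. We remove these possible violations by adding one coordinate.

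Run (S6) on $qt^2/2$ from $t_0=1$, where $0<q<\ell$. Call the iterates $t_k$ and put $t_*=0$. For this run, the quantity (5) equals

$$
\frac q2\Big(1-\frac q\ell\Big)(t_k-t_j)^2 .
$$

The iteration matrices converge to a matrix with characteristic polynomial $\zeta^2-(2-3q\gamma/2)\zeta+1-q\gamma/2$. Its roots lie in the open unit disc because $0<q\gamma<2$. Hence $t_k\to0$.

Each $t_k$ is a polynomial in $q$ of the form $1-S_kq+O(q^2)$, where

$$
S_{k+1}-S_k=v_{k+1}+\beta_k,\qquad v_{k+1}=\sigma_{k+1}v_k+\hat\gamma_k,\qquad S_0=v_0=0 .
$$

Since $\sigma_k\to1$ from below and $\hat\gamma_k\to\gamma>0$, we have $v_k\to\infty$. We may therefore choose $K_0$ in Step 2 so that $S_k>S_j$ whenever $k\ge K_0$ and $j<k$.

Now fix $q$ outside a countable set such that every $t_k$ is nonzero and $t_k\ne t_j$ whenever $k\ge K_0$ and $j\ne k$. Because $t_j\to0$, we get $\inf_{j\ne k}|t_k-t_j|>0$ for each $K_0\le k<K_1$, with $j=*$ included.

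Multiply the vectors of Step 2 by a small constant $\epsilon$ and the values by $\epsilon^2$. Take the orthogonal sum with the scalar run. The quantities (5) add, so all of them are nonnegative when $\epsilon$ is small enough.

For any $N$, the data indexed by $\{*,0,\dots,N\}$ lie in a finite-dimensional subspace. The interpolation theorem gives $f\in\mathcal F_\ell^1$, with minimizer $0$ and minimum $0$, on which (1) follows these data from a starting point of norm $1$. For $K_1\le k\le N$,

$$
f(x_k)\ge\epsilon^2\phi_k\ge C^{-1}E(k),\qquad \|\nabla f(x_k)\|^2\ge C^{-1}E(k)\omega(k)^2 .
$$

For $k<K_1$, we have $\|\nabla f(x_k)\|^2\ge q^2t_k^2\ge C^{-1}$. This proves the lemma. $\square$

### II.2 Proofs of Theorems 2–4

Assumption 2 remains true when $\nu$ is decreased, so take $\nu<1/4$. In each application, a power of $\omega$ is a positive combination $P$ of functions $(t+T)^{-b}$ with $T\ge0$ and $0\le b\le2$. Such a combination satisfies $|P^{(j)}|\le C_jt^{-j}P$. This gives the bounds on the derivatives of $\log\omega$ in (8).

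**Proof of Theorem 2.** Sufficiency is Theorem 1(ii) with $c=0$.

For necessity, suppose that $\sum(\delta_k)_+^2=\infty$. Then $\delta_k\downarrow0$. Put $c_j=\min\{1,\,2^{j/2}\delta_{2^{j+1}}\}$ for $j\ge0$. Cauchy's condensation test gives $\sum c_j^2=\infty$.

Let $\varsigma=1/(24\Lambda)$, and choose $\zeta\in C_c^\infty((1,2))$ with $0\le\zeta\le1$ and $\int\zeta=1/2$. Define

$$
\omega(t)^4=t^{-2+4\nu}+\varsigma^2\sum_{j\ge0}\frac{c_j^22^j}{(t+2^j)^2},\qquad
J(t)=\frac\varsigma3\sum_{j\ge0}c_j^22^{-j}\zeta(t/2^j).
$$

Then $\omega^4\le C/t$ and $|J^{(i)}|\le C_it^{-1-i}$. For $2^j\le k\le2^{j+1}$, we have $\delta_k\ge c_j2^{-j/2}$ and $\omega(k)^2\ge\varsigma c_j2^{-j/2}/3$. Hence $\delta_k\omega(k)^2\ge J(k)$.

Define $E$ by $E(1)=1$ and

$$
\frac32\frac{E'}E=-\frac3t-\frac\Lambda\gamma\omega^4+\frac J{2\gamma}-t^{-1-\nu/2}.
$$

Conditions (8) and (9) hold with $\vartheta=1$ and $\iota=1/2$. Writing $\Sigma_N=\sum_{j<N}c_j^2$, we have

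$$
\int_1^{2^N}J=\frac\varsigma6\Sigma_N,\qquad \int_1^{2^N}\omega^4\le C+\varsigma^2\Sigma_N .
$$

So at $t=2^N$,

$$
\tfrac32\log\big(t^2E(t)\big)\ge\frac{\varsigma}{24\gamma}\Sigma_N-C\to\infty .
$$

By Lemma 3, $k^2F_k$ is unbounded. $\square$

**Proof of Theorem 3.** The upper bound was proved in Section I.3.

For every method whose iterates lie in $x_0$ plus the span of the earlier gradients, $F_k\ge3\ell/(32(k+1)^2)$ (Nesterov, 2018, Theorem 2.1.7). This gives the lower bound with exponent $2$.

For the other exponents, take $\omega(t)^2=t^{-1+2\nu}+(c/\Lambda)t^{-1/2}$ and $E(t)=t^{-\lambda}$. The left side of (9), multiplied by $k$, tends to

$$
-\Big(\frac12+\vartheta\Big)\lambda+A+\frac{3\iota c^2}{2\gamma\Lambda}.
$$

If $\lambda>A/(\frac12+\vartheta)$, this is negative for small $\iota$, and Lemma 3 gives $F_k=\Omega(k^{-\lambda})$. Taking $\vartheta=1$ gives the exponent $2A/3$. Letting $\vartheta\downarrow0$ gives the exponent $2A$.

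If $\sqrt k\,\delta_k\to\infty$, the same choices satisfy (9) for every finite $c>0$. Since $A\to-\infty$ as $c\to\infty$, the last assertion follows. $\square$

**Proof of Theorem 4.** The upper bounds follow from Theorem 1(ii). For the lower bounds, it suffices to show that $\delta_k=O(k^{-p})$ with $0<p\le1/2$ implies $G_N=\Omega(N^{p-3})$.

Take $\nu<p/2$. For each $N$, define $\omega$ and $E$ by $E(1)=1$ and

$$
\omega(t)^2=t^{-1+2\nu}+\frac{N^p}{t+N},\qquad
\frac32\frac{E'}E=-\frac3t-C_1\big(\omega^4+t^{-p}\omega^2\big)-t^{-1-\nu/2}.
$$

We have $\omega^2\le2t^{p-1}$, so (8) holds with $B$ independent of $N$. Condition (9) holds with $\vartheta=1$ and $\iota=1/2$ when $C_1$ is a large enough constant.

The integrals $\int_1^\infty\omega^4$ and $\int_1^\infty t^{-p}\omega^2$ are bounded uniformly in $N$. Hence $E(t)\ge C^{-1}t^{-2}$. Also $\omega(t)^2\ge N^{p-1}/2$ for $t\le N$. The constants in Lemma 3 do not depend on $N$, and so $G_N\ge C^{-1}N^{p-3}$ for large $N$. $\square$

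### II.3 Proof of Proposition 1

We use parametric resonance. Choosing $\gamma_k$ is equivalent to choosing $\pi_k$ in $\hat\gamma_k=\gamma(1+\pi_k)$, and $\gamma_k-\hat\gamma_k=O(1/k)$. Fix $1/p<b'<b<1/2$, and set $\pi_k=0$ on a long initial segment.

Suppose that $\pi_k$ has been chosen for $k<N'$. For a large $N$, put $\omega=N^{-b}$ and $\epsilon=N^{-b'}$. Run the method on $f(x)=\omega^2x^2/(2\gamma)$ from $x_0=1$. Let $\zeta_k=x_k-\mathrm iu_k/\omega$, with argument $\varphi_k$. Define recursively

$$
\pi_k=0\quad(N'\le k<N),\qquad \pi_k=\epsilon\sin2\varphi_k\quad(N\le k<2N).
$$

For $N'\le k<2N$, (S6) gives

$$
\zeta_{k+1}=(1+\mathrm i\omega)\zeta_k+\mathrm i\omega\pi_k\operatorname{Re}\zeta_k+O\big((\omega^2+1/k)|\zeta_k|\big),
$$

and therefore

$$
\log|\zeta_{k+1}/\zeta_k|=\tfrac12\omega\pi_k\sin2\varphi_k+O(\omega^2+1/k).
$$

On $[N,2N)$, the argument advances by $\omega(1+o(1))$ per step, and $N\omega\to\infty$. Comparison with an integral gives $\sum_{k=N}^{2N-1}\sin^22\varphi_k\sim N/2$.

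As $N\to\infty$, we have $|\zeta_{N'}|\ge|x_{N'}|\to1$ and $N\omega^2+\log N=o(N\omega\epsilon)$. Hence $\log|\zeta_{2N}|\ge N^{1-b-b'}/5$ for large $N$. By (S6), $\omega|\zeta_{2N}|\le C(|x_{2N}|+|x_{2N-1}|)$. It follows that $\max\{f(x_{2N-1}),f(x_{2N})\}\to\infty$.

This block contributes at most $N^{1-pb'}$ to $\sum|\pi_k|^p$, and $1-pb'<0$. Repeat the construction with $N'$ replaced by $2N$, choosing the successive values of $N$ so large that these contributions are summable. The curvatures $\omega^2/\gamma$ tend to zero, so for any $\ell>0$ the quadratics eventually belong to $\mathcal F_\ell^1$. Hence $\limsup_kF_k=\infty$. $\square$
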